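# Minimal Colluding Coalitions in Multiple-issue Quadratic Voting

Claude

*Autonomous unpublished manuscript*

## Abstract

In multiple-issue *Quadratic Voting* (QV), a ballot is an integer vector and its price is its squared length. Georgescu, Fox, Gautier and Wooldridge call a collusion *strictly beneficial* if it preserves every vote total, raises no member's payment, and lowers at least one. We ask how many agents such a collusion may need. With $m$ outcomes, we prove that every coalition able to collude contains one of size at most $(Cm)^{8m}$, where $C$ is an absolute constant. This bound depends on neither the budget nor the population. It is optimal up to the constant in the exponent, since some profiles need $m^{(1/2-o(1))m}$ agents. Pairs always suffice if and only if $m\le 2$, and no bound holds uniformly over convex prices even for three outcomes. As a consequence, the existence of a collusion can be decided in polynomial time for every fixed $m$. When $m$ is part of the input, we show that the problem is NP-complete.

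## 1 Introduction

QV charges $x^2$ for $x$ votes (Lalley and Weyl 2018), so a group can save by rearranging its votes among its members. Georgescu et al. (2024) studied this in multiple-issue elections, under the requirement that no member pays more than before. They gave two sufficient conditions for such a collusion, and showed by example that other collusions exist.

Suppose that we have checked all small groups and found that none can collude. Could a large group still do so? The answer determines whether collusion can be ruled out locally. For real-valued votes, checking pairs is enough. For integer votes, the trades acceptable to different agents may cancel only when many agents take part, and a larger budget allows more complicated trades. We show that the number of agents needed is nevertheless bounded in terms of the number of outcomes alone.

**Related work:** Weyl (2017) asks how large a coalition must be to damage the efficiency of QV. Our question is closer to asking when $t$-wise optimality implies Pareto optimality, which Goldman and Starr (1982) study for divisible goods. Barman and Echenique (2019) obtain approximate equilibria from stability against small coalitions, also for divisible goods. For indivisible goods with additive utilities, testing Pareto optimality is coNP-complete (de Keijzer et al. 2009). There the agents have different valuations, whereas in QV they share one fixed price function.

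The usual way to bound a minimal zero-sum family of integer vectors is the Steinitz lemma (see Alon and Berman 1986). For QV with budget $B$, it gives coalitions of size at most $(4m\sqrt B+1)^m$, which grows with $B$. Recent work on such Davenport constants likewise concerns vectors of bounded size (Kuhlmann, Oertel and Wengiel 2026). The result closest in form to ours is due to Buchin et al. (2012). They bound a subset-sum parameter of the $d$-cube between $d^{d/2-o(d)}$ and $d^{d+o(d)}$, using the Steinitz lemma and a construction of Alon and Vu (1997). Our lower bound also uses Alon and Vu's work. Our upper bound needs a different argument, because the trades lie in no prescribed box.

**Our Contributions:** In Section 3, we prove that the largest minimal colluding coalition has size $2^{\Theta(m\log m)}$. The main tool is a lemma on zero-sum families of real vectors of arbitrary lengths. We also determine when pairs suffice, and show that convexity of the price does not give a bound by itself. In Section 4, we prove that deciding whether a collusion exists is polynomial for fixed $m$ and NP-complete in general.

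## 2 Preliminaries

Let $N$ be a finite set of agents and $\Omega$ a set of $m$ outcomes. Agent $i$ casts a ballot $v^i\in\mathbb Z^m$ and pays $\|v^i\|^2$, where $\|\cdot\|$ is the Euclidean norm. A *trade* $z\in\mathbb Z^m$ changes this ballot to $v^i+z$, and changes the payment by
$$q_i(z)=\|z\|^2+2v^i\cdot z .$$
For a family of vectors $(z_j)$, we write $z_I=\sum_{j\in I}z_j$.

**Definition 1 (Strictly-beneficial collusion; Georgescu et al. 2024).** A coalition $S\subseteq N$ *can collude* if there are trades $(z_i)_{i\in S}$ such that:

1. $z_S=0$;
2. $q_i(z_i)\le 0$ for all $i\in S$;
3. $q_i(z_i)<0$ for some $i\in S$.

No payment rises, so a collusion respects any budget that the original ballots respect. The definition therefore covers both fixed-budget and no-budget QV.

**Definition 2 (Collusion number).** A coalition is *minimal* if it can collude and none of its proper subsets can. Let $h(m)$ be the supremum of the sizes of minimal coalitions, over all profiles with $m$ outcomes.

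Thus a profile admits no collusion exactly when no coalition of at most $h(m)$ agents can collude.

For real-valued votes, the corresponding number is $2$. If $\|v^i+v^j\|<\|v^i\|+\|v^j\|$, the two agents gain by splitting $v^i+v^j$ in proportion to their norms. If there is no such pair, all ballots lie on one ray. Then $\sum_i\|v^i\|=\|\sum_i v^i\|$, and the triangle inequality excludes any collusion. Integer votes behave differently.

**Example 1.** The three agents below can collude.

| Agent | Ballot before | Payment | Ballot after | Payment |
|---|---|---|---|---|
| 1 | $(0,0,1)$ | 1 | $(0,1,0)$ | 1 |
| 2 | $(0,3,2)$ | 13 | $(2,2,2)$ | 12 |
| 3 | $(3,4,3)$ | 34 | $(1,4,4)$ | 33 |

No pair can. Agent 1 can carry only one vote. From the pair totals $(0,3,3)$ and $(3,4,4)$, this leaves its partner paying at least $13$ and $34$, respectively, and more if agent 1 carries none. Agents 2 and 3 have total $(3,7,5)$. The maximal nonnegative ballots affordable to agent 2 and ordered like this total are $(0,3,2)$, $(2,2,2)$ and $(1,3,1)$. They leave agent 3 paying $34$, $35$ and $36$.

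## 3 The size of minimal coalitions

### 3.1 Upper bound

**Theorem 1.** *There is an absolute constant $C$ such that $h(m)\le (Cm)^{8m}$ for all $m\ge1$.*

A long zero-sum family need not have a proper zero-sum subfamily. The next lemma says that it has a subfamily whose sum is small, in a one-sided sense measured by the family itself.

**Lemma 2 (Splitting).** *There is an absolute constant $C$ with the following property. Let $z_1,\dots,z_n\in\mathbb R^m$ sum to zero, with $n>(Cm)^{8m}$. Then there is a nonempty proper subset $I\subset\{1,\dots,n\}$ for which no $\phi\in\mathbb R^m$ satisfies*
$$\phi\cdot z_j\le 1\quad (j\in I),\qquad \phi\cdot z_j\ge -1\quad (j\notin I),\qquad \phi\cdot z_I\ge 1. \tag{1}$$

*Proof sketch.* We cluster the vectors in the norm defined by their own zonotope, and select $O(m)$ clusters that balance one another. Tverberg's theorem divides each large cluster into batches whose convex hulls share a point. We consume the batches at rates that keep the running sum zero, and find two times at which all clusters are in almost the same phase. The batches consumed between those times form $I$. The full proof is in Appendix A. ∎

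*Proof of Theorem 1.* Let $S$ be minimal, with collusion $(z_i)_{i\in S}$. Fix a nonempty proper subset $I\subset S$ and put $y=z_I$. Then $y\neq0$. Otherwise, whichever of $I$ and $S\setminus I$ contains a strictly gaining agent could collude.

We claim that $z_j\cdot y\le\|y\|^2$ for every $j\in I$. Suppose this fails for some $j$. Then $I\ne\{j\}$, and
$$q_j(y)+q_j(z_j-y)=q_j(z_j)-2y\cdot(z_j-y)<0 .$$
If $q_j(z_j-y)<0$, then $I$ colludes, with $j$ trading $z_j-y$ and the others keeping their trades. If $q_j(y)<0$, then $(S\setminus I)\cup\{j\}$ colludes, with $j$ trading $y$. Both sets are proper subsets of $S$, so the claim follows.

Applying the claim to $S\setminus I$, whose sum is $-y$, gives $z_j\cdot y\ge-\|y\|^2$ for $j\in S\setminus I$. Hence $\phi=y/\|y\|^2$ satisfies (1). Since $I$ was arbitrary, Lemma 2 gives $|S|\le(Cm)^{8m}$. ∎

### 3.2 Lower bound

A list of nonempty subsets of $\{1,\dots,m\}$, with repetitions allowed, is *regular* if every element belongs to the same number of sets. That number is its *degree*. A regular list is *indecomposable* if it has no nonempty proper regular sublist. Alon and Vu (1997) proved that the largest degree of an indecomposable regular list is $m^{(1/2+o(1))m}$.

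**Theorem 3.** *If there is an indecomposable regular list of $n\ge2$ subsets of $\{1,\dots,m\}$, then $h(m)\ge n$. In particular, $h(m)\ge m$ for $m\ge2$, and $h(m)\ge m^{(1/2-o(1))m}$.*

*Proof sketch.* Adding a large common vector to all ballots confines every collusion to a hyperplane. We choose the hyperplane and the ballots so that each agent accepts exactly one nonzero trade in it. That trade encodes one set of the list, and trades cancel exactly when their sets form a regular sublist. The full proof is in Appendix B. ∎

### 3.3 When pairs suffice

**Theorem 4.** *$h(m)=2$ if and only if $m\le2$.*

*Proof.* Theorem 3 handles $m\ge3$. A single agent cannot collude. Two agents with opposite signs on some outcome can, by each moving one vote towards zero, as Georgescu et al. observed.

Let $m\le 2$ and let $S$ collude. We look for a colluding pair in $S$. By the preceding observation, after changing the signs of coordinates we may assume that all ballots in $S$ are nonnegative. Every nonzero trade in the collusion then has a negative coordinate. This is impossible for $m=1$, since the trades sum to zero.

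For $m=2$, let $P$ contain the agents with $z_i=(a_i,-b_i)$, and $Q$ those with $z_j=(-a_j,b_j)$, where the $a$'s and $b$'s are positive. All other trades are coordinatewise nonpositive, so
$$\sum_P a_i\ge\sum_Q a_j,\qquad \sum_Q b_j\ge\sum_P b_i.$$
If either set were empty, both would be, and all trades would vanish. Put $\rho=\min_P b_i/a_i$ and $\sigma=\max_Q b_j/a_j$. Then
$$\rho\sum_P a_i\le\sum_P b_i\le\sum_Q b_j\le\sigma\sum_Q a_j\le\sigma\sum_P a_i ,$$
so $\rho\le\sigma$. If $\rho<\sigma$, choose $i\in P$ and $j\in Q$ attaining these values. If $\rho=\sigma$, all the ratios agree and all trades outside $P\cup Q$ vanish. In that case choose $i\in P$ and $j\in Q$ so that one of them gains strictly.

Set $a=\min(a_i,a_j)$ and $b=\min(b_i,b_j)$, so that $\rho\le b/a\le\sigma$. Nonnegativity of the ballots and convexity give
$$q_i(a,-b)\le q_i(b/\rho,-b)\le \tfrac{b}{b_i}\,q_i(z_i)\le0,$$
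$$q_j(-a,b)\le q_j(-a,a\sigma)\le \tfrac{a}{a_j}\,q_j(z_j)\le0 .$$
If $\rho<\sigma$, the first inequality is strict in one of these lines. If $\rho=\sigma$, the last inequality is strict in one of them. Hence $\{i,j\}$ can collude. ∎

### 3.4 Other pricing rules

Definition 1 also makes sense when a ballot $v$ costs $\sum_\omega\pi(v_\omega)$ for some other price $\pi$.

**Proposition 5.** *For every $k\ge2$, there is an even convex price $\pi:\mathbb Z\to\mathbb R$, with $\pi(0)=0$ and increasing on the nonnegative integers, under which some three-outcome profile has a minimal coalition of size $k+2$.*

The proof is in Appendix C.

**Discussion:** Theorem 1 shows that raising the budget cannot make minimal coalitions arbitrarily large. Proposition 5 shows that this does not follow from convexity alone. On the other hand, Theorem 3 gives profiles that admit a collusion but resist every coalition of size polynomial, or even exponential, in $m$. These profiles use large ballots, so in the fixed-budget model they require a budget that is large in terms of $m$.

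## 4 Computational Complexity

**Definition 3.** $\mathrm{COLLUDE}$ is the set of instances $\langle N,\Omega,v\rangle$, with votes written in binary, in which some coalition can collude.

The problem is in NP, because no new ballot is longer than the one it replaces.

### 4.1 Fixed number of outcomes

**Theorem 6.** *For every fixed $m$, $\mathrm{COLLUDE}$ restricted to $m$ outcomes is in $\mathrm P$.*

*Proof.* By Theorem 1, it suffices to test the polynomially many coalitions $S$ of size at most $(Cm)^{8m}$. Such a coalition can collude exactly when the system
$$z_S=0,\qquad q_i(z_i)\le0\ \ (i\in S),\qquad \sum_{i\in S}q_i(z_i)\le-1$$
has an integer solution. The system defines a convex set in bounded dimension. Integer feasibility for convex sets given by polynomial equations and inequalities with integer coefficients is decidable in polynomial time when the dimension and degree are fixed (Khachiyan and Porkolab 2000). ∎

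### 4.2 Arbitrary number of outcomes

**Theorem 7.** *$\mathrm{COLLUDE}$ is NP-complete. It remains so under either of the following restrictions:*

1. *there are two agents;*
2. *all payments are bounded by a polynomial in $|N|$.*

*Proof sketch.* We construct profiles in which a collusion is a reassignment of weighted items that preserves every agent's load and gives nobody two copies of an item. This expresses Subset Sum and 3-Partition. The full proof is in Appendix D. ∎

The second restriction is the polynomial-budget regime in which Georgescu et al. verify Nash equilibria in polynomial time.

## 5 Conclusions and Future Work

Strictly-beneficial collusion in QV can always be witnessed by a coalition whose size depends only on the number of outcomes, and the worst case is $2^{\Theta(m\log m)}$. We have not determined the constant in the exponent: our bounds place $\log h(m)/(m\log m)$ asymptotically between $1/2$ and $8$. The exact value of $h(3)$ is also open. Finally, the algorithm of Theorem 6 has a very large degree, and we do not know whether $\mathrm{COLLUDE}$ is fixed-parameter tractable in $m$.

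# Supplementary Material

## A Upper bound: proof of Lemma 2

We use Tverberg's theorem (1966): any family of at least $(r-1)(d+1)+1$ points in $\mathbb R^d$ can be partitioned into $r$ parts whose convex hulls have a common point.

Let $n\ge2$, and suppose that every nonempty proper $I$ has a *witness*, meaning a vector $\phi$ satisfying (1). Taking singletons shows that no $z_j$ is zero. We work in the span of the vectors, which has dimension $d$ with $1\le d\le m$, and project the witnesses onto it. It suffices to prove $n\le(Cd)^{8d}$. Set
$$\eta=\frac1{2^{16}d^4},\qquad \delta=\frac1{24d},\qquad \varepsilon=\frac1{8d^2},\qquad K=(5/\eta)^d\log_2(4n).$$

**Step 1: A norm adapted to the vectors.** Since the vectors sum to zero,
$$Z:=\sum_j[-z_j,z_j]=\sum_j[0,2z_j].$$
Let $\|\cdot\|_Z$ be the norm with unit ball $Z$. Its dual norm is $\phi\mapsto\sum_j|\phi\cdot z_j|$. We claim that
$$\sum_j\|z_j\|_Z\le d,\qquad \frac1{2n}\le\|z_j\|_Z\le1\quad\text{for all } j. \tag{2}$$

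By Auerbach's lemma, there is a basis of unit vectors whose coordinate functionals $\phi_1,\dots,\phi_d$ have dual norm $1$. Thus $\|z_j\|_Z\le\sum_l|\phi_l\cdot z_j|$, and summing over $j$ gives the first bound.

For the second, let $\phi$ be a witness for $\{j\}$. The numbers $\phi\cdot z_i$ are all at least $-1$ and sum to zero, so $\phi$ has dual norm at most $2n$. As $\phi\cdot z_j\ge1$, we get $\|z_j\|_Z\ge1/(2n)$. Finally, $z_j\in Z$.

**Step 2: Clusters and batches.** Repeatedly choose an unassigned index $i$, and form a cluster from all unassigned $j$ with $\|z_j-z_i\|_Z\le\eta\|z_i\|_Z$. Call $z_i$ its centre. Centres with norms in $(r/2,r]$ are more than $\eta r/2$ apart. Comparing volumes shows that there are at most $(1+4/\eta)^d$ of them. By (2), at most $\log_2(4n)$ dyadic ranges occur, so there are at most $K$ clusters.

Let cluster $k$ have $n_k$ members, and put $r_k=\lfloor n_k/(d+1)\rfloor$. If $r_k=0$, let $b_k$ be its centre. If $r_k\ge1$, Tverberg's theorem gives a point $b_k$ in the convex hulls of $r_k$ disjoint parts of the cluster. By Carathéodory's theorem, we can trim each part to at most $d+1$ members while keeping $b_k$ in its hull. We then pad the parts with unused members of the cluster. This gives $r_k$ disjoint *batches*, numbered $1,\dots,r_k$. Each has exactly $d+1$ members and has $b_k$ in its convex hull.

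Put $s_k=\|b_k\|_Z$. The point $b_k$ lies in the convex hull of its cluster, so it is within $\eta\|z_i\|_Z$ of the centre $z_i$. Hence $s_k>0$, and each member $j$ of the cluster satisfies
$$\|z_j-b_k\|_Z\le3\eta s_k,\qquad s_k/2\le\|z_j\|_Z\le2s_k. \tag{3}$$
Define the direction $u_k=b_k/s_k$ and the mass $M_k=n_ks_k$. By (2) and (3), $\sum_kM_k\le2d$. Call cluster $k$ *heavy* if $M_k\ge1/(8K)$.

At least $n/2$ indices satisfy $\|z_j\|_Z\le2d/n$. Some cluster contains at least $n/(2K)$ of these indices, and we label it $0$. Then
$$\frac1{4n}\le s_0\le\frac{4d}n, \tag{4}$$
so cluster $0$ is heavy.

**Step 3: A few clusters that balance.** Let $H$ be the convex hull of the origin and the directions of the heavy clusters. Write any $x\in Z$ as $\sum_jt_jz_j$ with $t_j\in[0,2]$. Replacing each $z_j$ by its $b_k$ changes this sum by at most $12\eta d\le1/4$ in the norm $\|\cdot\|_Z$. Discarding the clusters that are not heavy changes it by at most another $1/4$. What remains lies in $4dH$. Thus $Z\subseteq4dH+\frac12Z$, and comparing support functions gives
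$$Z\subseteq8dH. \tag{5}$$

Choose a set $P$ of $d$ heavy clusters whose directions have the largest absolute determinant. By (5), these directions form a basis. Let $\|x\|_\infty$ denote the largest absolute coordinate of $x$ in this basis. Cramer's rule gives $\|u_k\|_\infty\le1$ for every heavy $k$. By (5), therefore,
$$\|x\|_\infty\le8d\,\|x\|_Z\quad\text{for all }x. \tag{6}$$

The vector $-\sum_{k\in P\cup\{0\}}u_k$ lies in $2dZ\subseteq16d^2H$. By Carathéodory's theorem, it is a nonnegative combination of at most $d+1$ heavy directions, with coefficients summing to at most $16d^2$. Collecting terms, we obtain a set $L\supseteq P\cup\{0\}$ of at most $2d+2$ heavy clusters, and numbers $c_k>0$ for $k\in L$, such that
$$\sum_{k\in L}c_ku_k=0,\qquad \sum_{k\in L}c_k\le18d^2,\qquad c_k\ge1\ \text{ for }k\in P\cup\{0\}. \tag{7}$$

**Step 4: Consuming the batches.** For $k\in L$, put $\ell_k=(d+1)s_k$, and let $w_{k,a}$ be the sum of the vectors in batch $a$. By (3), $\|w_{k,a}-\ell_ku_k\|_Z\le3\eta\ell_k$.

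Define a continuous piecewise linear path $\gamma_k$ on $[0,\infty)$, starting at the origin. Its right derivative is $u_k$, except on the *correction intervals* $[(a-\delta)\ell_k,a\ell_k)$ for $1\le a\le r_k$, where it is
$$u_k+\frac{w_{k,a}-\ell_ku_k}{\delta\ell_k}.$$
Let $a\in\{0,\dots,r_k\}$ and $\beta\in[0,1)$. If $(a+\beta)\ell_k$ is in no correction interval, then
$$\gamma_k((a+\beta)\ell_k)=w_{k,1}+\dots+w_{k,a}+\beta(d+1)b_k. \tag{8}$$
At every point, the right derivative has the form $u_k+e_k$, where (6) gives
$$\|e_k\|_\infty\le 24d\eta/\delta\le\frac1{72d^2}.$$

We now construct continuous increasing functions $\tau_k$, with $\tau_k(0)=0$, such that
$$\sum_{k\in L}\gamma_k(\tau_k(t))=0\quad\text{for all }t\ge0. \tag{9}$$
Given the current right derivatives $u_k+e_k$, let $\tau_k$ advance at speed $c_k+\xi_k$, where $\xi_k=0$ for $k\notin P$. By (7), the sum in (9) stays constant provided that
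$$\sum_{k\in P}\xi_k(u_k+e_k)=-\sum_{k\in L}c_ke_k .$$
In our basis, this system is $(\mathrm{Id}+E)\xi=g$. Every absolute row sum of $E$ is at most $1/2$, and $\|g\|_\infty\le1/4$. It therefore has a solution with all $|\xi_k|\le1/2$.

Keep these speeds until some path reaches a breakpoint, and then recompute them. Since $c_k\ge1$ on $P$, the speed of every $\tau_k$ lies in $[c_k/2,3c_k/2]$. There are finitely many breakpoints, so this defines the functions for all $t\ge0$.

Put $T=1/(432d^2K)$, and write $\tau_k(t)=(a_k(t)+\beta_k(t))\ell_k$ with $a_k(t)$ an integer and $\beta_k(t)\in[0,1)$. For $t\le T$, we have $\tau_k(t)\le27d^2T=1/(16K)\le M_k/2$. Hence
$$a_k(t)\le\frac{n_k}{2(d+1)}<\frac{r_k+1}2\le\max(r_k,1). \tag{10}$$

Call $t\in[0,T]$ *good* if no $\tau_k(t)$ lies in a correction interval. The correction intervals of one path occupy at most a fraction $\delta$ of any initial segment of $[0,\infty)$. By the speed bounds, $\tau_k$ spends time at most $3\delta T$ in them. Since $|L|\le4d$, the good times have measure at least $T/2$.

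**Step 5: Two times with nearly equal phases.** Put $J=(8d^2)^{2d+2}$, and suppose that
$$n>32d^2J/T. \tag{11}$$
Partition $[0,1)^L$ into at most $J$ half-open cubes of side $\varepsilon$. For some cube, the good times at which $(\beta_k(t))_{k\in L}$ lies in that cube have measure at least $T/(2J)$. By (4) and (11),
$$T/(2J)>16d^2/n\ge2\ell_0.$$
So there are good times $t<t'$ with $t'-t\ge2\ell_0$ such that $\Delta_k:=\beta_k(t)-\beta_k(t')$ satisfies $|\Delta_k|<\varepsilon$ for all $k\in L$.

Let $I$ be the union, over $k\in L$, of the batches of cluster $k$ with numbers $a_k(t)<a\le a_k(t')$. By (10), these batches exist and none is the last batch of its cluster. As $\tau_0$ has speed at least $1/2$, we have $a_0(t')>a_0(t)$. Thus $I$ is nonempty and proper. Subtracting (9) at the two times and using (8) gives
$$z_I=(d+1)\sum_{k\in L}\Delta_kb_k .$$

Let $\phi$ be a witness for $I$. Each $b_k$ lies in the convex hull of vectors indexed outside $I$: use the last batch if $r_k\ge1$, and the centre if $r_k=0$. Hence $\phi\cdot b_k\ge-1$. There are two cases.

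- If $a_k(t')>a_k(t)$, then $I$ contains a whole batch of cluster $k$. This gives $\phi\cdot b_k\le1$, so $|\phi\cdot b_k|\le1$.
- If $a_k(t')=a_k(t)$, then $-\varepsilon<\Delta_k\le0$, because $\tau_k$ is increasing.

In both cases, $\Delta_k\,(\phi\cdot b_k)<\varepsilon$. Therefore
$$\phi\cdot z_I<(d+1)(2d+2)\varepsilon\le1,$$
contradicting (1).

So (11) is false. Substituting the values of $J$, $T$ and $K$, we obtain
$$\frac n{\log_2(4n)}\le13824\,d^4\,(5\cdot2^{16}d^4)^d\,(8d^2)^{2d+2}\le(C_1d)^{8d}$$
for an absolute constant $C_1$. This implies $\log_2(4n)=O(d\log 2d)$, and hence $n\le(Cd)^{8d}$ for an absolute constant $C$. ∎

## B Lower bound: proof of Theorem 3

Let $E_1,\dots,E_n$ be an indecomposable regular list with $n\ge2$. No $E_i$ is the whole ground set, since it would form a regular sublist by itself. Put $d=m-1$, and identify $\mathbb Z^d$ with the vectors in $\mathbb Z^m$ whose last coordinate is zero.

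Let $\chi^i$ be the indicator vector of $E_i$, and define $g^i=\chi^i-\chi^i_m\mathbf 1\in\mathbb Z^d$. Then $\sum_{i\in I}g^i=0$ exactly when the sublist $I$ is regular, that is, when $I$ is empty or is the whole list.

**Isolating one trade.** Consider the inner product on $\mathbb R^d$ given by
$$\langle a,b\rangle=\sum_{1\le k<l\le m}(a_k-a_l)(b_k-b_l).$$
Up to scale, this is the form of the lattice $A_d^*$. The following computation is the classical description of its Voronoi vectors (see Conway and Sloane 1992). For $a\in\mathbb Z^d$,
$$\langle a,a\rangle-\langle a,g^i\rangle=\sum_{k<l}(a_k-a_l)\bigl(a_k-a_l-(\chi^i_k-\chi^i_l)\bigr)\ge0,$$
because each term is a product of integers that differ by at most one. Equality forces $a$ to be constant on $E_i$ and on its complement, with the first value exceeding the second by $0$ or $1$. Thus equality holds only for $a\in\{0,g^i\}$.

If a quadratic polynomial has positive definite leading part, sufficiently small changes to its coefficients preserve its sign at every integer point where it is nonzero. Indeed, it stays positive outside a fixed ball, and that ball contains finitely many integer points. We may therefore fix $\theta>0$ so that, for every $i$,
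$$F_i(a)=\langle a,a\rangle-(1+\theta)\langle a,g^i\rangle$$
is negative at $g^i$ and positive on $\mathbb Z^d\setminus\{0,g^i\}$.

**Embedding in $\mathbb Z^m$.** We use the lifting construction of Sloane, Vaishampayan and Costa (2010). Write $\langle a,b\rangle=Ra\cdot Rb$, with $R$ an upper triangular $d\times d$ matrix. For a large integer $t$, define an $m\times d$ integer matrix $G$ by
$$G_{kl}=\lfloor tR_{kl}\rfloor\quad(k\le l),\qquad G_{l+1,l}=1,$$
with all other entries zero. Its last $d$ rows form a triangular matrix with unit diagonal. Hence the integer points of its column space are exactly $G\mathbb Z^d$, and $G^{\mathsf T}$ maps $\mathbb Z^m$ onto $\mathbb Z^d$.

Choose $w^i\in\mathbb Z^m$ so that $G^{\mathsf T}w^i$ is the coordinatewise floor of $-\frac12(1+\theta)t^2R^{\mathsf T}Rg^i$. As $t\to\infty$, the polynomial
$$t^{-2}\bigl(\|Ga\|^2+2w^i\cdot Ga\bigr)$$
converges coefficientwise to $F_i(a)$. Fix $t$ so large that, for every $i$, the two polynomials have the same sign at all integer points.

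**The profile.** Let $p$ be a nonzero integer vector orthogonal to the columns of $G$. Choose an integer $\Lambda$ with $2\Lambda>\max_i\|w^i\|^2$, and set $v^i=w^i+\Lambda p$. Then
$$q_i(z)=\|z+w^i\|^2-\|w^i\|^2+2\Lambda\,p\cdot z ,$$
which is positive whenever $p\cdot z\ge1$. Every trade in a collusion therefore has $p\cdot z_i\le0$. The trades sum to zero, so they all have $p\cdot z_i=0$ and lie in $G\mathbb Z^d$.

On this lattice, $q_i(Ga)$ has the sign of $F_i(a)$. So agent $i$ trades either $0$ or $Gg^i$, and the latter is a strict gain. The nonzero trades cancel exactly when all $n$ agents take part. Thus $h(m)\ge n$.

The list of all singletons gives $h(m)\ge m$. A regular list has at least as many sets as its degree, so the theorem of Alon and Vu gives the asymptotic bound. ∎

## C Other pricing rules: proof of Proposition 5

Let $p=(1,k,k+1)$, and define
$$g^1=(k,-1,0),\qquad g^2=(0,k+1,-k),\qquad g^3=(-1,-1,1).$$
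For each $s$, the only integer points of $p^\perp$ in the box with opposite corners $0$ and $g^s$ are those two corners. Every linear relation among the $g^s$ is a multiple of $g^1+g^2+kg^3=0$.

Choose positive integers $\Lambda_1,\Lambda_2,\Lambda_3$ so that the nine numbers $\Lambda_sp_\omega$ are distinct. Define an even price with $\pi(0)=0$ through its increments $\pi(x+1)-\pi(x)$ for $x\ge0$. These form the nondecreasing sequence in which $\Lambda_sp_\omega$ occurs exactly $|g^s_\omega|$ times and every other positive integer occurs once. Then $\pi(x)-\Lambda_sp_\omega x$ is minimised on exactly $|g^s_\omega|+1$ consecutive integers. Choose the ballot $v^s$ so that $v^s_\omega$ and $v^s_\omega+g^s_\omega$ are the endpoints of this interval.

A trade $z$ changes the price of $v^s$ by at least $\Lambda_s\,p\cdot z$, with equality exactly on the box between $0$ and $g^s$. So every trade that does not raise this price either has $p\cdot z<0$ or belongs to $\{0,g^s\}$.

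Now lower the unique increment $\Lambda_3p_3$ by $1/10$, keeping $\pi$ even. The price remains convex, and increasing on the nonnegative integers. Each payment change was an integer and moves by at most $3/10$, so positive changes stay positive. The trades $g^1$ and $g^2$ remain neutral for $v^1$ and $v^2$, while $g^3$ becomes a strict gain for $v^3$.

Take one agent with ballot $v^1$, one with $v^2$, and $k$ with $v^3$. In a collusion, the trades sum to zero and so must all lie in $p^\perp$. Each agent therefore trades $0$ or its own $g^s$. The nonzero trades cancel exactly when all $k+2$ agents take part. ∎

## D Computational Complexity: proof of Theorem 7

Regard each outcome $\omega$ as an item of positive odd size $p_\omega$. Agent $i$ holds $a^i_\omega$ copies of it and has *load* $p\cdot a^i$. Suppose that all entries of $a$ are $0$ or $1$, except that one agent $i^*$ holds two copies of one item. Define the ballots by
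$$v^i_\omega=\frac{3p_\omega-1}2+a^i_\omega .$$

**Lemma 8.** *This profile admits a collusion if and only if the copies can be reassigned so that all loads are unchanged and nobody holds two copies of an item.*

*Proof.* Adding agents with zero trades, we may take the coalition to be $N$. Write the new ballots as $(3p_\omega-1)/2+b^i_\omega$, with $b^i\in\mathbb Z^m$ and $\sum_ib^i=\sum_ia^i$. The payment of agent $i$ changes by
$$3p\cdot(b^i-a^i)+\sum_\omega b^i_\omega(b^i_\omega-1)-2\cdot\mathbf 1[i=i^*].$$
The total change is $\sum_{i,\omega}b^i_\omega(b^i_\omega-1)-2$. In a collusion it is negative, which forces every $b^i_\omega$ to be $0$ or $1$. Since no payment rises, $3p\cdot(b^i-a^i)\le2$ for all $i$. Loads are integers, so none increases. Their sum is fixed, so all are unchanged.

Conversely, such a reassignment saves $i^*$ two credits and leaves every other payment unchanged. ∎

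We reduce from Subset Sum and from the strongly NP-complete problem 3-Partition (Garey and Johnson 1979). In both reductions, $k'$ denotes the odd member of $\{k,k+1\}$.

**Two agents.** Take a Subset Sum instance with positive integers $s_1,\dots,s_k$ and target $T$, and put $W=2k+2$. Agent $i^*$ holds just two copies of an item of size $WT+k'$. The other agent holds $k$ items of sizes $Ws_j+1$, together with $k+1$ distinct items of size $1$.

A reassignment as in Lemma 8 exists exactly when some subset of these $2k+1$ items has total size $WT+k'$. Reducing modulo $W$ shows that such a subset has $k'$ members, so its numbers $s_j$ sum to $T$. Conversely, any solution of the Subset Sum instance can be padded to $k'$ members with items of size $1$.

**Polynomially bounded payments.** Take a 3-Partition instance with $k\ge2$. It consists of $3k$ integers $s_j\in(T/4,T/2)$ with sum $kT$, where $T$ is polynomially bounded in $k$. Replacing $s_j$ by $2s_j+1$ and $T$ by $2T+3$ preserves these conditions and the answer. So we may assume that all the $s_j$ and $T$ are odd.

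Create $3k$ *small* items of sizes $s_j$, then $k'$ *medium* items of size $T$, and one *large* item of size $k'T$. Distribute copies as follows.

- Agents $1,\dots,k$ each hold a different medium item.
- Agent $k+1$ holds one copy of every small item, and the spare medium item if there is one. Its load is $k'T$.
- Agent $i^*$ holds two copies of the large item and one copy of every small item.

Consider a reassignment as in Lemma 8. The large copies must go to agents $k+1$ and $i^*$, since every other load is too small. Agent $k+1$ can then hold nothing else. Agent $i^*$ needs a further load of $(k+k')T$, which forces it to take one copy of every small and medium item. What remains is one copy of each small item, to be divided among agents $1,\dots,k$ in loads of $T$. This is a 3-partition, and conversely every 3-partition gives such a reassignment.

The profile has $k+2$ agents, at most $4k+2$ outcomes, and votes of size $O(kT)$. All payments are therefore polynomial in $|N|$. ∎
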